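# Distribution-Free Generalization after Rank Standardization, with Applications to Classification in Extreme Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Features are often replaced by their ranks before a classifier is trained on the same sample. Vapnik–Chervonenkis (VC) theory does not cover this procedure, and existing guarantees for oblique decision boundaries assume that little mass lies near the boundary. We ask whether the training error is close to the risk of the fitted procedure under *every* distribution. With the usual empirical distribution function it is not: empirical risk minimization over half-planes can have risk close to $1/2$ on separable data, however large the sample. With mid-ranks, we prove uniform convergence at a polynomial rate for every VC class whose members meet each line in boundedly many intervals. Linear and additive spline rules attain the parametric rate up to logarithms, with polynomial dependence on the dimension. ReLU networks also attain it, with a factor exponential in their size, and an exponential factor is unavoidable. The proofs rest on an exponential inequality for antisymmetric interactions. As an application, we obtain guarantees for classification in extreme regions with unknown margins, without truncation or regularity assumptions.

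**Keywords:** Ranks, Generalization bounds, VC theory, Multivariate extremes

## 1. Introduction

### 1.1. Context: learning from rank-standardized data

A common way to handle heterogeneous or heavy-tailed features is to pass each of them through its empirical distribution function. A rule $h$ is then trained on the transformed sample. A new point $x$ receives the label $h(\widehat T(x))$, where $\widehat T$ is the fitted transformation.

Since the sample is used twice, the VC inequality does not apply to the transformed points. Nor does it apply to the class of all possible compositions. Even for half-planes, the rules $\mathrm{sgn}(G_1(x^1)-G_2(x^2))$ with $G_1,G_2$ increasing shatter every finite subset of the diagonal. Fitting $\widehat T$ on held-out data avoids the difficulty, but gives no information about the procedure described above. Moscovich and Rosset (2022) show that unsupervised preprocessing can indeed bias risk estimates.

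Three situations are well understood.

**1-** The preimage of a rectangle under $\widehat T$ is a rectangle, so VC theory applies to axis-parallel sets. Goix et al. (2015, 2017) use this to obtain finite-sample bounds in low-probability regions.

**2-** For Lipschitz statistics, $\widehat T$ can be replaced by its population version through the Dvoretzky–Kiefer–Wolfowitz inequality (Póczos et al., 2012; Lopez-Paz et al., 2013). This does not cover the classification error.

**3-** For other sets, the same replacement is possible under assumptions on the distribution; see van der Vaart and Wellner (2007) for asymptotic tools. The closest finite-sample work is Clémençon et al. (2023), who enclose each random set between two deterministic ones and assume that the difference has small mass.

Clémençon et al. (2023) identify boundaries that are not parallel to the axes as the place where the usual arguments fail. The survey of Clémençon and Sabourin (2025) lists the restrictions that result. We study the distribution-free form of this problem: does training on ranks generalize with no assumption on the data? To our knowledge, the answer was unknown even for half-planes.

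**Main contributions.** The answer depends on how an observation is counted in its own rank.

- With ordinary ranks it is negative, already for half-planes (Proposition 1).
- With mid-ranks it is positive for every VC class with bounded crossing number (Theorem 1). This includes standard neural architectures on uniform, Gaussian or Pareto scales.
- For linear and additive spline rules, the rate is $n^{-1/2}$, and $n^{-1}$ at zero training error, up to logarithms and a polynomial in the dimension (Theorem 2).
- For ReLU networks the rate is $n^{-1/2}$ up to logarithms (Theorem 3). However, the required sample size can be exponential in the number of units (Theorem 4), whereas it is polynomial for fixed features.

### 1.2. Application to classification in extreme regions

Multivariate extreme value methods require standardized margins, and ranks are the usual way to obtain them. Jalalzai et al. (2018) analyze classification among extreme observations as if the margins were known. Clémençon et al. (2023) account for the ranks, under a boundary-mass condition and after discarding directions close to the faces of the orthant. Our bounds on the risk of the fitted classifier need neither restriction.

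Section 2 states the problem. Section 3 proves the upper bounds, and Section 4 applies them to extremes. Section 5 gives the exponential lower bound. Two proofs are deferred to the Appendix.

## 2. Framework and Problem Statement

### 2.1. Notations

The pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d. copies of $(X,Y)\in\mathbb R^d\times\{-1,+1\}$. Their law is arbitrary and may have atoms. Coordinates of observations are written as superscripts, and $\mathrm{sgn}(0)=0$. The letters $C,c$ denote positive universal constants that may change from line to line, and $\delta\in(0,1)$.

A *box* is a product of intervals. A *window* is a box of $[0,1]^d$ or the complement of one in $[0,1]^d$.

### 2.2. Background on rank standardization

For $\theta\in[0,1]$, let
$$
\widehat F_j^{\,\theta}(t)=\frac1n\sum_{i=1}^n\big(\mathbf 1\{X_i^j<t\}+\theta\,\mathbf 1\{X_i^j=t\}\big).
$$
Ordinary ranks correspond to $\theta=1$ and *mid-ranks* to $\theta=1/2$. The choice matters even for continuous data, because a training point ties with itself. Unless stated otherwise, $\widehat T$ is the mid-rank transformation,
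$$
\widehat T(x)_j=\frac12+\frac1{2n}\sum_{i=1}^n\mathrm{sgn}(x^j-X_i^j).\tag{2.1}
$$
It takes values in the grid $\mathbb G=\{0,\frac1{2n},\dots,1\}^d$.

For a class $\mathcal A$ of subsets of $[0,1]^d$, let $N_n(\mathcal A)$ be the number of distinct sets $A\cap\mathbb G$. If $\mathcal A$ has VC dimension at most $V$, Sauer's lemma gives
$$
\log N_n(\mathcal A)\le Vd\log(2n+2).\tag{2.2}
$$

### 2.3. Statement of the statistical problem

Let $(X,Y)$ be independent of the sample. For a label $y$ and a set $B\subset[0,1]^d$, define
$$
\widehat\mu_y(B)=\frac1n\sum_{i=1}^n\mathbf 1\{\widehat T(X_i)\in B,\ Y_i=y\},\qquad
\mu_y(B)=\mathbb P\big(\widehat T(X)\in B,\ Y=y\mid\text{sample}\big).
$$
The rule that predicts $+1$ on $A$ has training error and risk
$$
\widehat R(A)=\widehat\mu_{-1}(A)+\widehat\mu_{+1}(A^c),\qquad R(A)=\mu_{-1}(A)+\mu_{+1}(A^c).
$$
From now on the label $y$ is fixed and omitted. Bounds on risks follow by applying the results to both labels.

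**Problem statement.** We seek bounds on $\sup_{A\in\mathcal A}|\widehat\mu(A)-\mu(A)|$ that tend to zero uniformly over all distributions.

**Remark 1** (The population transformation). One cannot proceed by comparing $\widehat T$ with the true marginal distribution functions. Let $U$ be uniform on $[0,1]$ and $X=(U,\,U+\eta\bmod 1)$. Both margins are uniform, and $A=\{u_2>u_1\}$ has mass $1-\eta$ on the population scale. Yet with probability at least $(1-\eta)^n$ the two rankings agree, and then $\widehat\mu(A)=0$.

The problem has no solution for $\theta\ne1/2$. If $X=(U,-U)$, the two standardized coordinates sum to $1+(2\theta-1)/n$ at training points and to $1$ at almost every new point. A half-plane separates the two groups. For ordinary ranks, the defect affects *every* empirical risk minimizer.

**Proposition 1.** *Suppose that ordinary ranks are used. For every $n\ge2$ there is a linearly separable distribution on $\mathbb R^2\times\{-1,+1\}$ under which a constant rule has risk $1/n$ and the following holds with probability at least $e^{-2}$. Every minimizer of the training error over half-planes has training error $0$ and risk at least $\frac12(1-\frac1n)^2$.*

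The proof is in Appendix A.1.

### 2.4. Assumptions on the rules

Even with mid-ranks, finite VC dimension is not enough. Let $d=1$, let $X$ be continuous and let $n$ be odd. The set of rationals with even reduced denominator contains every transformed training point and almost no transformed new point. We therefore use one of two geometric assumptions, neither of which involves the distribution.

**Assumption 1** (Bounded crossings). The class $\mathcal A$ has VC dimension at most $V$, and each $A\in\mathcal A$ meets every line in a union of at most $\kappa$ intervals. Here $V,\kappa\ge1$.

Every VC class of convex sets satisfies this assumption. So does every family definable in an o-minimal expansion of the real field (Laskowski, 1992; van den Dries, 1998). The expansion by the exponential and the Gaussian distribution function is o-minimal (Wilkie, 1999). Assumption 1 thus covers any fixed network with ReLU, sigmoid or polynomial activations, applied to ranks or to their Gaussian or Pareto scores.

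An *additive spline of size $q$* is a function $f(u)=\sum_{j=1}^d\varphi_j(u_j)$, where $\varphi_j$ is affine on each piece of a partition of $[0,1]$ into intervals and there are at most $q$ pieces in total. Thus $q\ge d$, and affine functions have size $d$. Continuity is not required.

**Assumption 2** (Additive splines). Each $A\in\mathcal A$ is of the form $\{f>0\}$, with $f$ an additive spline of size $q$.

## 3. Uniform deviation bounds: preliminary and main results

We first prove an exponential inequality for random signs (Section 3.1) and reduce the problem to a random split of a double sample (Section 3.2). Sections 3.3 and 3.4 apply the inequality under each assumption. Section 3.5 collects the results.

### 3.1. Preliminaries: an inequality for antisymmetric interactions

**Proposition 2.** *Let $\sigma$ be uniform on $\{-1,1\}^N$ and let $K$ be a real $N\times N$ matrix with $K^\top=-K$. Let $g_1,\dots,g_N:\mathbb R\to\mathbb R$ be all nondecreasing or all nonincreasing, and put $f_i=g_i((K\sigma)_i)$. Then, for every $\lambda\in\mathbb R$,*
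$$
\mathbb E\exp\Big(\lambda\sum_i\sigma_if_i-\frac{\lambda^2}2\sum_if_i^2\Big)\le1 .
$$

*Proof.* The functions $p_i(t)=(1+e^{-2\lambda g_i(t)})^{-1}$ are monotone in a common direction. Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,1]$. Call $s\in\{-1,1\}^N$ *stable* if, for all $i$,
$$
s_i=1\iff\xi_i\le p_i((Ks)_i).
$$

There is at most one stable vector. Indeed, suppose that $s\neq s'$ are stable and that the $p_i$ are nondecreasing. If $s_i=1$ and $s_i'=-1$, then $p_i((Ks)_i)\ge\xi_i>p_i((Ks')_i)$, so $(Ks)_i>(Ks')_i$. The opposite case is symmetric. Summing over the coordinates where $s$ and $s'$ differ gives
$$
(s-s')^\top K(s-s')>0,
$$
which contradicts antisymmetry. If the $p_i$ are nonincreasing, the same sum is negative, which is equally impossible.

The events $\{s\text{ is stable}\}$ are therefore disjoint, and
$$
1\ge\sum_s\mathbb P(s\text{ is stable})=\sum_s\prod_i\frac{e^{\lambda s_if_i(s)}}{2\cosh(\lambda f_i(s))}=\mathbb E\prod_i\frac{e^{\lambda\sigma_if_i}}{\cosh(\lambda f_i)} .
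$$
The inequality $\cosh x\le e^{x^2/2}$ concludes the proof. ∎

**Corollary 1.** *If in addition the $g_i$ take values in $\{0,1\}$, then for all $t>0$,*
$$
\mathbb P\Big(\big(\textstyle\sum_i\sigma_if_i\big)^2>2t\sum_if_i\Big)\le2Ne^{-t}.
$$

*Proof.* For each value $v\in\{1,\dots,N\}$ of $\sum_if_i$, apply Markov's inequality with $\lambda=\pm\sqrt{2t/v}$. ∎

**Remark 2** (Related arguments). The conclusion of Proposition 2 is classical when $f_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$; see de la Peña et al. (2004). Here it may depend on all the other signs. The product in the proof is a pseudo-likelihood in the sense of Besag (1975), and the uniqueness argument is the one used for monotone games (Rosen, 1965). Monotone shifts play a similar role in Gaussian changes of measure (Üstünel and Zakai, 2000).

### 3.2. Symmetrization

Following Vapnik and Chervonenkis (1971), add an independent ghost sample indexed by $n+1,\dots,2n$. Let $\sigma$ be uniform on $\{-1,1\}^{2n}$, and write $\mathbb P_\sigma$ for probabilities given the double sample. Define
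$$
T_\sigma(x)_j=\frac12+\frac1{4n}\sum_{l=1}^{2n}(1+\sigma_l)\,\mathrm{sgn}(x^j-X_l^j),\tag{3.1}
$$
$$
S(B)=\sum_{i=1}^{2n}\sigma_i\mathbf 1\{T_\sigma(X_i)\in B,\ Y_i=y\},\qquad Q(B)=\sum_{i=1}^{2n}\mathbf 1\{T_\sigma(X_i)\in B,\ Y_i=y\}.
$$
Call $\sigma$ *balanced* if $\sum_i\sigma_i=0$. In that case $T_\sigma$ is the mid-rank transformation of the half-sample $\{l:\sigma_l=1\}$. The actual split is $\sigma^\circ=(1,\dots,1,-1,\dots,-1)$.

**Lemma 1.** *Let $\mathcal G$ be an event depending on the double sample and on $\sigma$, invariant when both are permuted together. Suppose that, for every double sample,*
$$
\mathbb P_\sigma(\sigma\text{ is balanced and }\mathcal G\text{ fails})\le\frac{\delta}{4\sqrt n}.
$$
*Then, with probability at least $1-\delta$, the training sample has the following property. For every $B$ there is a ghost sample such that, at $\sigma^\circ$, the event $\mathcal G$ holds and*
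$$
n|\widehat\mu(B)-\mu(B)|\le|S(B)|+2\sqrt{Q(B)+1}.\tag{3.2}
$$

*Proof.* The vector $\sigma$ is balanced with probability at least $1/(2\sqrt n)$. By exchangeability, $\mathcal G$ fails at $\sigma^\circ$ with probability at most $\delta/2$. By Markov's inequality, outside a set of training samples of probability at most $\delta$, it holds with conditional probability greater than $1/2$.

Fix such a training sample and a set $B$. Let $b$ be the number of ghost points counted in $Q(B)$ at $\sigma^\circ$. It is binomial with mean $m=n\mu(B)$. By Chebyshev's inequality, $|b-m|\le\sqrt{2m}$ with probability at least $1/2$. Some ghost sample therefore satisfies both this inequality and $\mathcal G$.

For that sample, $m\le b+m/2+1$, hence $|b-m|\le2\sqrt{b+1}$. Since $S(B)=n\widehat\mu(B)-b$ and $b\le Q(B)$, (3.2) follows. ∎

We shall use two further facts. First, $Q(B)=2n\widehat\mu(B)-S(B)$ at $\sigma^\circ$. As $\sqrt{2tQ}\le Q/2+t$, this gives
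$$
S(B)^2\le2tQ(B)\quad\Longrightarrow\quad Q(B)\le4n\widehat\mu(B)+2t.\tag{3.3}
$$

Second, thresholding a rank amounts to thresholding the raw coordinate, as in Goix et al. (2017, Lemma 3). Let $\mathcal J$ be the family of index sets $\{i:X_i\in G,\ Y_i=y\}$, where $G$ is a box of $\mathbb R^d$ or the complement of one. This family does not depend on $\sigma$. For every balanced $\sigma$ and every window $E$,
$$
\{i:T_\sigma(X_i)\in E,\ Y_i=y\}\in\mathcal J,\qquad|\mathcal J|\le2(2n+1)^{2d}.\tag{3.4}
$$

### 3.3. Bounding $S$ along monotone chains

Put $\gamma=3^{-d}$. Call an index set $\Gamma$ a *chain* if there is $e\in\{-1,0,1\}^d$ such that
$$
\mathrm{sgn}(X_i^j-X_l^j)=e_j\,\mathrm{sgn}(i-l)\qquad\text{for all }i,l\in\Gamma\text{ and all }j.
$$
When only the signs in a chain vary, each of its transformed points moves along a line.

**Lemma 2.** *Every index set of size $M$ can be partitioned into at most $2M^{1-\gamma}$ chains.*

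*Proof.* A real sequence of length $M$ either repeats some value at least $M^{1/3}$ times or has at least $M^{2/3}$ distinct values. In the second case it has a strictly monotone subsequence of length at least $M^{1/3}$ (Erdős and Szekeres, 1935). Applying this to each coordinate in turn yields a chain of size at least $M^\gamma$.

Remove this chain and repeat. By concavity, each removal decreases $M^{1-\gamma}$ by at least $(1-\gamma)M^{-\gamma}M^\gamma\ge1/2$. ∎

**Proposition 3.** *Let $A$ meet every line in at most $\kappa$ intervals, and let $J$ be a fixed index set. For all $t>0$,*
$$
\mathbb P_\sigma\Big(\Big|\sum_{i\in J}\sigma_i\mathbf 1_A(T_\sigma(X_i))\Big|>4\kappa|J|^{1-\gamma/2}\sqrt t\Big)\le2e^{-t}.
$$

*Proof.* Say that $W$ is $s$-subgaussian if $\mathbb Ee^{\lambda W}\le e^{\lambda^2s^2/2}$ for all $\lambda$. By Hölder's inequality, the parameters $s$ add under sums, whatever the dependence between the terms.

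Let $\Gamma\subset J$ be a chain with direction $e$, and condition on the signs outside $\Gamma$. By (3.1), for $i\in\Gamma$,
$$
T_\sigma(X_i)=b_i+\frac{(K\sigma_\Gamma)_i}{4n}\,e,\qquad K=(\mathrm{sgn}(i-l))_{i,l\in\Gamma},
$$
where the vector $b_i$ is fixed by the conditioning.

The function $\tau\mapsto\mathbf 1_A(b_i+\tau e/(4n))$ is the indicator of at most $\kappa$ disjoint intervals. It can therefore be written as $\sum_{a=1}^\kappa(g_{i,a}-g'_{i,a})$, where all terms are nondecreasing and take values in $\{0,1\}$. Applying Proposition 2 to each of these $2\kappa$ families shows that the sum over $\Gamma$ is $2\kappa\sqrt{|\Gamma|}$-subgaussian. This holds conditionally, hence also unconditionally.

Now partition $J$ as in Lemma 2. By the Cauchy–Schwarz inequality, $\sum_\Gamma\sqrt{|\Gamma|}\le\sqrt{2|J|^{2-\gamma}}$. The Chernoff bound gives the result. ∎

### 3.4. Bounding $S$ for additive splines

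For splines, the whole sample can be treated at once.

**Proposition 4.** *Let $A=\{f>0\}$, where $f$ is an additive spline of size $q$, and let $t>0$. Outside an event of $\mathbb P_\sigma$-probability at most $16n(2n+1)^{5q}e^{-t}$, every balanced $\sigma$ satisfies*
$$
S(B)^2\le2tQ(B)\quad\text{for all windows }E\text{ and all }B\in\{A\cap E,\ E\setminus A\}.
$$

*Proof.* Let $I$ be a piece belonging to coordinate $j=j(I)$, on which $\varphi_j(u)=\alpha_Iu+\beta_I$. For balanced $\sigma$, set
$$
J_I=\{i:T_\sigma(X_i)_j\in I\}.
$$
By monotonicity, $J_I$ consists of the indices whose $j$th coordinate lies in some interval of $\mathbb R$. In that coordinate, every other point lies strictly below all of $J_I$ or strictly above all of it.

Among the points with $\sigma_l=1$, let $c_I$ be the number below minus the number above, with $c_I=0$ if $J_I$ is empty. For $i\in J_I$,
$$
T_\sigma(X_i)_j=\frac12+\frac{c_I}{2n}+\frac1{4n}\sum_{l\in J_I}(1+\sigma_l)\,\mathrm{sgn}(X_i^j-X_l^j).
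$$
Consequently $f(T_\sigma(X_i))=a_i+(K\sigma)_i$ for all $i$, where
$$
K_{il}=\frac1{4n}\sum_I\alpha_I\,\mathbf 1\{i,l\in J_I\}\,\mathrm{sgn}\big(X_i^{j(I)}-X_l^{j(I)}\big).
$$
The matrix $K$ is antisymmetric. Both $a$ and $K$ depend on $\sigma$ only through the *code* $(J_I,c_I)_I$, which has at most $(2n+1)^{3q}$ possible values.

Fix a code and a set $J\in\mathcal J$. With $\sigma$ uniform on the whole cube, apply Corollary 1 to
$$
g_i(\tau)=\mathbf 1\{i\in J,\ a_i+\tau>0\}\qquad\text{and to}\qquad g_i(\tau)=\mathbf 1\{i\in J,\ a_i+\tau\le0\}.
$$
Each application fails with probability at most $4ne^{-t}$. Take a union bound over all codes and all $J$, using (3.4) and $d\le q$. Every balanced $\sigma$ is then covered by its own code. ∎

### 3.5. Main results

**Theorem 1** (Classes with bounded crossings). *Suppose that Assumption 1 holds, and let $D=Vd\log(2n)+\log(1/\delta)$ and $\gamma=3^{-d}$. For every distribution, with probability at least $1-\delta$,*
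$$
n|\widehat\mu(B)-\mu(B)|\le C\kappa\,\big(n\widehat\mu(E)+D\big)^{1-\gamma/2}\sqrt D
$$
*for all $A\in\mathcal A$, all windows $E$ and all $B\in\{A\cap E,\ E\setminus A\}$. In particular, with probability at least $1-\delta$,*
$$
\sup_{A\in\mathcal A}|\widehat R(A)-R(A)|\le C\kappa\sqrt{D/n^{\gamma}}.
$$

*Proof.* Let $\mathcal G$ be the event that, for all $A$ and $E$,
$$
|S(A\cap E)|\le4\kappa\,Q(E)^{1-\gamma/2}\sqrt t\qquad\text{and}\qquad S(E)^2\le2tQ(E).
$$
For balanced $\sigma$, only $A\cap\mathbb G$ matters. By Proposition 3, Hoeffding's inequality and (3.4),
$$
\mathbb P_\sigma(\sigma\text{ is balanced and }\mathcal G\text{ fails})\le4N_n(\mathcal A)|\mathcal J|e^{-t}.
$$
By (2.2), this is at most $\delta/(4\sqrt n)$ for $t=CD$.

Apply Lemma 1. We have $S(E\setminus A)=S(E)-S(A\cap E)$, and (3.3) gives $Q(B)\le Q(E)\le4n\widehat\mu(E)+2t$. Inserting these in (3.2) proves the first claim. For the second, take $E=[0,1]^d$ and note that the bound is trivial when $D>n$. ∎

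**Theorem 2** (Linear and additive rules). *Suppose that Assumption 2 holds, and let*
$$
D=\log N_n(\mathcal A)+q\log(2n)+\log(1/\delta).
$$
*For every distribution, with probability at least $1-\delta$,*
$$
|\widehat\mu(B)-\mu(B)|\le C\Big(\sqrt{\frac{\widehat\mu(B)D}n}+\frac Dn\Big)
$$
*for all $A\in\mathcal A$, all windows $E$ and all $B\in\{A\cap E,\ E\setminus A\}$.*

*Moreover, let $R^*=\min_{A\in\mathcal A}R(A)$. With probability at least $1-\delta$, every minimizer $\widehat A$ of $\widehat R$ over $\mathcal A$ satisfies*
$$
R(\widehat A)\le R^*+C\Big(\sqrt{\frac{R^*D}n}+\frac Dn\Big).
$$

*Proof.* Apply Proposition 4 with $t=CD$ to one representative of each set $A\cap\mathbb G$, and take a union bound. Lemma 1 and (3.3) give the first claim.

Adding the bounds for the two labels yields $|\widehat R-R|\le C\big(\sqrt{\widehat RD/n}+D/n\big)$ on $\mathcal A$. At a minimizer of $R$, solving this inequality for $\widehat R$ gives $\widehat R\le R^*+C(\sqrt{R^*D/n}+D/n)$. The same bound then holds for $\widehat R(\widehat A)$. Using the inequality once more at $\widehat A$ finishes the proof. ∎

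**Remark 3** (Size of $D$). The pieces of a spline can cut the grid in at most $(2nd+1)^q$ ways. For each of them, $f$ ranges over a vector space of dimension at most $2q$. By (2.2), $\log N_n(\mathcal A)\le Cqd\log(2n)$ in all cases. If the coefficients are stored on $L$ bits, then $\log N_n(\mathcal A)\le2qL+q\log(2nd+1)$.

For linear rules, $n\ge d$ and fixed $\delta$, the deviation is thus $O(\sqrt{d\log n/n})$ with $O(\log n)$-bit coefficients, and $O(d\sqrt{\log n/n})$ with arbitrary real ones.

The first rate is optimal up to the logarithm. Let $X$ be uniform on the basis vectors $e_1,\dots,e_d$ and let $Y$ be an independent fair sign. Then $\widehat T(e_j)=b+e_j/2$ for some $b\in\mathbb G$, and the functions $\sum_j\pm(u_j-b_j)$ realize all labelings of these points. Every rule has risk $1/2$, while the majority labeling has expected training error at most $1/2-c\sqrt{d/n}$.

**Theorem 3** (Polyhedral rules). *Let $D=d^2\log(2n)+\log(1/\delta)$. For every distribution, with probability at least $1-\delta$, every Boolean combination $A$ of $m\ge1$ half-spaces satisfies*
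$$
|\widehat\mu(A)-\mu(A)|\le\big(Cd\log(2ndm)\big)^m\sqrt{D/n}.
$$

The proof is in Appendix A.2. It approximates $\mathbf 1_A$ on the grid by a mixture of half-space indicators whose total weight is polylogarithmic in $n$, and then uses Theorem 2.

The decision region of a ReLU network with $r$ hidden units, of any depth, is a disjoint union of at most $2^r$ intersections of $r+1$ half-spaces, one for each activation pattern. Theorem 3 therefore gives the rate $n^{-1/2}$, up to logarithms, for every fixed architecture and with no constraint on the weights.

## 4. Application to Classification in Extreme Regions

Fix $1\le k\le n$. An observation is declared extreme if its image under $\widehat T$ belongs to the window
$$
E=\{u:\max_ju_j>1-k/n\}.
$$
Let $n_E$ be the number of extreme training points. For continuous margins, $k\le n_E\le dk$.

> **Algorithm 1.** *Input:* a sample, an integer $k$, a class $\mathcal A$.
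> 1. Compute the mid-rank transformation (2.1).
> 2. Keep the $n_E$ points such that $\widehat T(X_i)\in E$.
> 3. Choose $\widehat A\in\mathcal A$ minimizing the fraction $\widehat L(A)$ of these points that are misclassified.
>
> *Output:* for a new extreme point $x$, predict $+1$ if and only if $\widehat T(x)\in\widehat A$.

Let $L(A)$ be the probability of misclassifying a new point, given the sample and given that $\widehat T(X)\in E$. Set $L(A)=0$ if the latter event has probability zero.

**Corollary 2.** *For every distribution, with probability at least $1-\delta$, whenever $n_E\ge1$,*
$$
\sup_{A\in\mathcal A}|\widehat L(A)-L(A)|\le
\begin{cases}
C\kappa\sqrt{D/n_E^{\gamma}}&\text{under Assumption 1},\\[2pt]
C\sqrt{D/n_E}&\text{under Assumption 2},
\end{cases}
$$
*with $D$ as in Theorems 1 and 2 respectively. The excess risk $L(\widehat A)-\min_{\mathcal A}L$ is at most twice this bound.*

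*Proof.* We may assume $n_E\ge D$, as the claim is trivial otherwise. Write $\widehat L=\widehat a/\widehat p$ and $L=a/p$, where $\widehat p=n_E/n$ and $p$ is the probability that a new point is extreme. Since $a\le p$,
$$
|\widehat L-L|\le\frac{|\widehat a-a|+|\widehat p-p|}{\widehat p}.
$$
The numerator is bounded by six terms of the form $|\widehat\mu_y(B)-\mu_y(B)|$, with $B\in\{A\cap E,\ E\setminus A\}$. Apply Theorem 1 or 2, using $n\widehat\mu_y(E)\le n_E$. The excess risk bound follows because $\widehat A$ minimizes $\widehat L$. ∎

**Remark 4** (Angular rules). On the Pareto scale $v_j=(1-\frac n{n+1}u_j)^{-1}$, the rule $\{\langle w,v\rangle>0\}$ depends only on the direction of $v$. Along a line in $u$, its sign is that of a polynomial of degree at most $d-1$. Assumption 1 therefore holds with $V=\kappa=d$. Assumption 2 holds for these rules when $d=2$. It also holds in any dimension if the scale is tabulated and interpolated linearly.

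**Remark 5** (Target of the bound). Corollary 2 concerns the fitted classifier at the threshold actually used. Clémençon et al. (2023) compare with a limiting risk on the population scale, and our result does not imply theirs. The example of Remark 1 shows why a comparison with the population scale requires assumptions on the distribution.

## 5. An exponential lower bound

The bounds of Theorems 1 and 3 deteriorate quickly with the dimension and with the size of the network. No polynomial bound is possible: a small network with fixed weights can recognize the training points from their ranks.

**Theorem 4.** *Let $d\ge2$ and $Y\equiv y$. For integers $a\ge1$, define*
$$
A_a=\Big\{u\in[0,1]^d:\sum_{j=2}^d|u_j-u_1|<1-\frac{a-1}n\Big\}.
$$
*This set is convex, and it is the decision region of a ReLU network with one hidden layer of $2(d-1)$ units. There is a law of $X$ with uniform margins such that, for every $n$, almost surely,*
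$$
\widehat\mu(A_1)=1\qquad\text{and}\qquad\mu(A_1)\le n2^{1-d}.
$$
*Moreover, for every $n$ there is a deterministic $a$ such that*
$$
\mathbb E\big[\widehat\mu(A_a)-\mu(A_a)\big]\ge c\min\big\{1,\sqrt{2^d/n}\big\}.
$$

*Proof.* Let $U$ be uniform on $[0,1]$. Put $X^1=U$, and for $1\le j\le d-1$ let $X^{j+1}$ be $U$ with its $j$th binary digit flipped. All margins are uniform.

Consider a point $x$ generated by a non-dyadic value $t$. The difference
$$
\mathrm{sgn}(x^1-X_i^1)-\mathrm{sgn}(x^{j+1}-X_i^{j+1})
$$
vanishes unless the first digit at which $t$ and $U_i$ differ is the $j$th. In that case it equals $\pm2$, with a sign determined by the $j$th digit of $t$. By (2.1), $n|\widehat T(x)_{j+1}-\widehat T(x)_1|$ is therefore the number of such indices $i$. Summing over $j$ gives
$$
\sum_{j=2}^d|\widehat T(x)_j-\widehat T(x)_1|=1-\frac{M(t)}n,
$$
where $M(t)$ counts the $U_i$ that share their first $d-1$ digits with $t$.

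Thus $\widehat T(x)\in A_a$ if and only if $M(t)\ge a$. For $a=1$ this holds at every training point, and on at most $n$ dyadic cells of length $p=2^{1-d}$. This proves the first claim.

For the second, let $Z$ be binomial with parameters $(n-1,p)$. Then
$$
\mathbb E\widehat\mu(A_a)=\mathbb P(Z\ge a-1),\qquad\mathbb E\mu(A_a)=\mathbb P(Z\ge a)+p\,\mathbb P(Z=a-1).
$$
The difference is $(1-p)\mathbb P(Z=a-1)$, and $p\le1/2$. By Chebyshev's inequality, some value of $Z$ has probability at least $\frac34(4\sqrt{np}+1)^{-1}$. ∎

This leak resembles the one caused by target statistics (Prokhorenkova et al., 2018), although no label is used here.

## 6. Conclusion

Whether training on ranks generalizes under every distribution depends on the rank convention. Ordinary ranks can make empirical risk minimization fail in dimension two. Mid-ranks make the interaction between observations antisymmetric, which yields uniform convergence for every VC class with bounded crossings. The required sample size is polynomial for linear and additive rules, and can be exponential for networks with one hidden layer.

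Two quantitative questions remain open. We do not know the best exponent in Theorem 1, since Theorem 4 does not exclude the rate $n^{-1/2}$ with a constant depending on $d$. For linear rules with unrestricted real coefficients, our bounds place the sample complexity between $d$ and $d^2$, up to logarithms.

## Appendix A. Technical proofs

### A.1. Proof of Proposition 1

Let $l=\frac12-\frac1{2n}$ and $r=\frac12+\frac1{2n}$. With probability $1-1/n$, draw $X=(U,-U)$ with $U$ uniform on $[0,1]$ and set $Y=+1$. Otherwise set $X=(l,-r)$ and $Y=-1$. The function $x^1+x^2$ separates the classes, and the constant rule $+1$ has risk $1/n$.

Consider the event that the sample contains exactly one negative point and exactly one positive point with $U\in(l,r)$. Its probability is
$$
n(n-1)\cdot\frac1n\cdot\frac{1-1/n}n\cdot(1-1/n)^{2(n-2)}=(1-1/n)^{2n-2}\ge e^{-2}.
$$
On this event, write $N_j(x)=\#\{i:X_i^j\le x^j\}$. Direct counting gives, almost surely:

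- $N_1+N_2\in\{n+1,n+2\}$ at positive training points;
- $N_1+N_2=n$ at the negative training point;
- $N_1+N_2=n$ at a new positive point with $U\notin[l,r]$.

The transformed sample is thus separable. Every minimizer $\{f>0\}$, with $f$ affine, has zero training error, so $f\le0$ at the image of the negative point.

This image splits the line $N_1+N_2=n$ into two half-lines, and $f\le0$ on at least one of them. New positive points with $U<l$ are mapped to one half-line, and those with $U>r$ to the other. Each group has probability $\frac12(1-\frac1n)^2$, and at least one group is entirely misclassified. For closed half-planes, the same argument applies with $f<0$. ∎

### A.2. Proof of Theorem 3

Let $\nu=\widehat\mu-\mu$, a signed measure on $\mathbb G$ of total variation at most $2$. By Theorem 2 and Remark 3, with probability at least $1-\delta$,
$$
\varepsilon:=\sup_{\ell\text{ affine}}|\nu(\ell>0)|\le C\sqrt{D/n}.
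$$
The term $D/n$ has been absorbed because $\varepsilon\le1$. The rest of the proof is deterministic. It uses a Fourier representation by ridge functions, as in Barron (1993), together with an average over dilations.

*Step 1: ridge functions.* Let $\chi(\tau)=(1-|\tau-2|)_+$, a probability density on $[1,3]$, and let
$$
\psi(s)=\int e^{\mathrm i\tau s}\chi(\tau)\,d\tau=e^{2\mathrm is}\Big(\frac{\sin(s/2)}{s/2}\Big)^2 .
$$
The derivative $\psi'$ is integrable, and $\psi(s)=\int\psi'(z)\mathbf 1\{s>z\}\,dz$. Hence, for every affine $\ell$,
$$
\Big|\int\psi(\ell)\,d\nu\Big|\le C\varepsilon.\tag{A.1}
$$

*Step 2: half-spaces on the grid.* On $\mathbb G$, every half-space coincides with a set $\{\ell>0\}$ such that
$$
1\le|\ell|\le W:=(2n(d+1))^{d+2}\quad\text{on }\mathbb G.
$$
To see this, use the integer coordinates $z=2nu$. The constraints $\pm(\langle a,z\rangle+b)\ge1$, with the prescribed signs, define a nonempty polyhedron in $(a,b)$. It contains no line, because $\mathbb G$ affinely spans $\mathbb R^d$, so it has a vertex. By Cramer's rule, the coordinates of a vertex are at most $(d+1)!\,(2n)^{d+1}$ in absolute value, which gives the claim.

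Let $\ell_1,\dots,\ell_m$ represent in this way the half-spaces that define $A$.

*Step 3: products of signs.* Put $\eta=1/(8mn)$ and
$$
h(s)=\frac2\pi\int_{\eta/W}^{1/\eta}\sin(\rho s)\,\frac{d\rho}\rho .
$$
Recall that $\int_0^\infty\frac{\sin z}z\,dz=\frac\pi2$ and that $\big|\int_x^\infty\frac{\sin z}z\,dz\big|\le2/x$. It follows that $|h(s)-\mathrm{sgn}(s)|\le4\eta$ whenever $1\le|s|\le3W$.

For a nonempty set $I\subset\{1,\dots,m\}$, define
$$
H_I=\int\chi(\tau)\prod_{a\in I}h(\tau\ell_a)\,d\tau .
$$
On $\mathbb G$, this function differs from $\prod_{a\in I}\mathrm{sgn}\,\ell_a$ by at most $(1+4\eta)^m-1\le1/n$. Expanding each sine into exponentials and integrating over $\tau$ gives
$$
H_I=\frac1{(\mathrm i\pi)^{|I|}}\sum_{e\in\{-1,1\}^I}\Big(\prod_{a\in I}e_a\Big)\int_{[\eta/W,\,1/\eta]^I}\psi\Big(\sum_{a\in I}e_a\rho_a\ell_a\Big)\prod_{a\in I}\frac{d\rho_a}{\rho_a}.
$$
By (A.1),
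$$
\Big|\int\prod_{a\in I}\mathrm{sgn}\,\ell_a\,d\nu\Big|\le C\varepsilon\,\big(\log(W/\eta^2)\big)^m+\frac2n.\tag{A.2}
$$
This also holds for $I=\emptyset$, since $|\nu(\mathbb G)|\le\varepsilon$.

*Step 4: conclusion.* On $\mathbb G$, the indicator $\mathbf 1_A$ is a $\{0,1\}$-valued function of the $m$ signs. Write it as $\sum_Ic_I\prod_{a\in I}\mathrm{sgn}\,\ell_a$. Parseval's identity gives $\sum_Ic_I^2\le1$, so $\sum_I|c_I|\le2^{m/2}$. Summing (A.2) with these weights and using $\log(W/\eta^2)\le Cd\log(2ndm)$ proves the theorem. ∎

## References

Barron, A.R., 1993. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* 39.

Besag, J., 1975. Statistical analysis of non-lattice data. *The Statistician* 24.

Clémençon, S., Jalalzai, H., Lhaut, S., Sabourin, A., Segers, J., 2023. Concentration bounds for the empirical angular measure with statistical learning applications. *Bernoulli* 29.

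Clémençon, S., Sabourin, A., 2025. Weak signals and heavy tails: learning theory meets extreme value analysis. arXiv:2504.06984.

de la Peña, V.H., Klass, M.J., Lai, T.L., 2004. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32.

Erdős, P., Szekeres, G., 1935. A combinatorial problem in geometry. *Compositio Mathematica* 2.

Goix, N., Sabourin, A., Clémençon, S., 2015. Learning the dependence structure of rare events: a non-asymptotic study. *COLT*.

Goix, N., Sabourin, A., Clémençon, S., 2017. Sparse representation of multivariate extremes with applications to anomaly detection. *Journal of Multivariate Analysis* 161. arXiv:1507.05899.

Jalalzai, H., Clémençon, S., Sabourin, A., 2018. On binary classification in extreme regions. *NeurIPS*.

Laskowski, M.C., 1992. Vapnik–Chervonenkis classes of definable sets. *Journal of the London Mathematical Society* 45.

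Lopez-Paz, D., Hennig, P., Schölkopf, B., 2013. The randomized dependence coefficient. *NeurIPS*.

Moscovich, A., Rosset, S., 2022. On the cross-validation bias due to unsupervised preprocessing. *Journal of the Royal Statistical Society B* 84.

Póczos, B., Ghahramani, Z., Schneider, J., 2012. Copula-based kernel dependency measures. *ICML*.

Prokhorenkova, L., Gusev, G., Vorobev, A., Dorogush, A.V., Gulin, A., 2018. CatBoost: unbiased boosting with categorical features. *NeurIPS*.

Rosen, J.B., 1965. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica* 33.

Üstünel, A.S., Zakai, M., 2000. *Transformation of Measure on Wiener Space*. Springer.

van den Dries, L., 1998. *Tame Topology and O-minimal Structures*. Cambridge University Press.

van der Vaart, A.W., Wellner, J.A., 2007. Empirical processes indexed by estimated functions. *IMS Lecture Notes–Monograph Series* 55.

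Vapnik, V.N., Chervonenkis, A.Ya., 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications* 16.

Wilkie, A.J., 1999. A theorem of the complement and some new o-minimal structures. *Selecta Mathematica* 5.
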